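# Examining spatial maps after omnibus change-point tests: a sharp dimension threshold for Gaussian image sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an omnibus test finds a sequence of images to be nonstationary, the next step is to estimate the time course of the change and draw its spatial map. All three steps use the same data. We determine when the map can nevertheless be read as if its time course had been fixed in advance. The test and the time course may be arbitrary functions of the inner products between the centered images. This includes ordinary, but not separable, principal component procedures. The noise is Gaussian and may be dependent in time and space. Its covariance and inverse covariance are assumed to have bounded separable expansions. For $n\ge\log M$ images of $M$ voxels, and a mean that is not dominated by a few voxels, uncorrected simultaneous bands have asymptotically exact coverage conditionally on the whole analysis if $M/(n\log^2M)\to\infty$. This threshold cannot be improved, even by a logarithm. For epidemic time courses, a weaker condition on the mean suffices, and it can be assessed from the data.

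## 1. Introduction

Change-point tests for functional data treat an image as a single observation. They pool weak evidence from many locations and avoid a multiple testing problem [Berkes et al. (2009), Aston and Kirch (2012b), Aue, Rice and Sönmez (2018)]. In return, a rejection does not say where in the image anything happened.

Aston and Kirch (2012a) met this difficulty in resting state functional magnetic resonance imaging (fMRI). They rejected stationarity for a large share of nearly 200 scans. To interpret that finding one needs to know which brain regions changed, and their paper ends by asking for a rigorous way to examine spatial maps after the omnibus test. They also warn that an epidemic change, meaning a level shift followed by a return to baseline, only approximates the true time course. An answer should therefore allow the time course itself to be learned from the data.

This is an instance of circular analysis [Kriegeskorte et al. (2009)]. Neufeld, Perry and Witten (2026) review the available remedies. Conditional inference has been developed after aggregate tests [Heller, Meir and Chatterjee (2019)], change-point algorithms [Jewell, Fearnhead and Witten (2022)] and clustering [Gao, Bien and Witten (2024)]. Each such construction is tied to a particular selection rule and uses the noise covariance. Protection against every possible time course, in the manner of Berk et al. (2013), needs critical values of order $\sqrt n$ for $n$ images. Bücher and Decker (2026) control the family-wise error of coordinatewise change-point tests under dependence. Their guarantee is unconditional, and so addresses a different question.

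We show that for large images with short range Gaussian noise, no correction is needed. The argument has three parts.

The first, in Section 2, starts from a computational device discussed by Aston and Kirch (2012a): principal component scores can be obtained from the $n\times n$ Gram matrix of the images. Many other procedures also use only this matrix. Conditioning on all of it treats them together, with no continuity or stability requirement on the selection rule.

The second, in Section 3, is a bound on the distance between the conditional and unconditional laws of a map. It holds for all time courses at once, and under the alternative as well as the null hypothesis. It gives the threshold $M\gg n\log^2M$ for the number $M$ of voxels. The map of the first principal component shows that the threshold is exact.

The third is the method of proof. For independent, identically distributed centered Gaussian voxels, conditioning on the Gram matrix leaves a uniformly distributed orthonormal frame. That case is understood through Diaconis, Eaton and Lauritzen (1992) and Jiang (2006), and a similar invariance underlies the tests of Läuter (1996). Spatial dependence or a mean change destroys the invariance. We instead integrate by parts along directions that leave the Gram matrix fixed. A single integration would require $M$ to exceed $n^2$, so we repeat it about $\log M$ times. The repetition adapts the Schwinger–Dyson equations for matrix integrals [Collins, Guionnet and Maurel-Segala (2009)]. The final comparison is the usual Stein kernel argument [see Ledoux, Nourdin and Peccati (2015)].

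Section 4 treats practical aspects. All proofs are in the Appendix.

## 2. Image sequences, omnibus analyses and spatial maps

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product and $\|\cdot\|$ for the spectral norm. For an $M\times M$ matrix $S$, let $\|S\|_{\rm s}$ be the largest absolute row or column sum. Then $\|S\|\le\|S\|_{\rm s}$. Throughout, $n,M\ge3$.

### 2.1. The model

The rows of the $n\times M$ matrix
$$X=\mathbf 1\mu^T+\Theta+Y\tag{2.1}$$
are the images. The baseline $\mu$ is arbitrary. The deterministic matrix $\Theta$ has columns $\theta_v$ orthogonal to $\mathbf 1$, so voxel $v$ has constant mean exactly when $\theta_v=0$. The noise $Y$, with columns $y_v$, is centered Gaussian. Its covariance $\Sigma$ is an invertible operator on $\mathbb R^{n\times M}$.

**Assumption 2.1.** Each of $\Sigma$ and $\Sigma^{-1}$ can be written as a finite sum
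$$V\mapsto\sum_ja_jT_jVS_j^T,\qquad\|T_j\|\le1,\quad\|S_j\|_{\rm s}\le1,\quad\sum_j|a_j|\le K .$$

The number of terms is unrestricted. The eigenvalues of $\Sigma$ then lie in $[K^{-1},K]$, so this is a strong form of the flat eigenstructure reported by Aston and Kirch (2012a).

The assumption holds for a product covariance $T\otimes S$ with $\|T^{\pm1}\|$ and $\|S^{\pm1}\|_{\rm s}$ bounded. It also holds for nonseparable noise such as a stationary vector autoregression of order one. There it suffices that the coefficient matrix has $\|\cdot\|_{\rm s}$-norm at most a constant below one, and that the innovation covariance, its inverse and the inverse marginal covariance are bounded in that norm. Indeed, $\Sigma$ is then a geometrically convergent sum over lags and $\Sigma^{-1}$ is block tridiagonal.

The mean enters the results only through
$$b=\max_v\theta_v^T(\Theta\Theta^T+MI)^{-1}\theta_v\le1 .\tag{2.2}$$
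For an epidemic change $\Delta\in\mathbb R^M$ lasting $\ell$ time points, put $\ell'=\ell(1-\ell/n)$. Then
$$b=\frac{\ell'\max_v\Delta_v^2}{M+\ell'|\Delta|^2}.$$
So $b$ is small if the change is moderate in every voxel. It is also small if the change is spread over many voxels, however large it is.

### 2.2. Analyses based on the Gram matrix

Let $X_c$ be $X$ with its temporal mean removed, and let $G_c=X_cX_c^T$. Let $\mathcal F$ be generated by $G_c$ and any random variables independent of $X$. The following are $\mathcal F$-measurable:

- ordinary principal component scores, up to sign, and the epidemic tests and change-point estimators computed from them;
- CUSUM statistics based on the Euclidean norm of the full images;
- any segmentation or clustering of time points based on Euclidean distances between images;
- bootstrap critical values obtained by resampling the centered images or their scores, and the outcome of a multiplicity correction across independent subjects.

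Separable principal components use information beyond $G_c$ and are not covered.

### 2.3. Spatial maps

A *contrast* is a unit vector $g\in\mathbb R^n$ orthogonal to $\mathbf 1$. Its map $X^Tg$ estimates $\Theta^Tg$ with error $Y^Tg$. The *epidemic contrast* of an interval is its indicator, centered and normalized. The corresponding map compares the mean images inside and outside the interval.

The analyst chooses an $\mathcal F$-measurable contrast $\hat g$. The target $\Theta^T\hat g$ vanishes at every voxel with constant mean, whether or not the epidemic model is correct. We measure the effect of selection by
$$d(g)=\sup_F\big|E[F(Y^Tg)\mid\mathcal F]-EF(Y^Tg)\big|.\tag{2.3}$$
Here $g$ is held fixed, a regular conditional law is used, and $F$ ranges over functions that are 1-Lipschitz for the maximum norm on $\mathbb R^M$. Thus $d(\hat g)$ is a Wasserstein distance between the conditional law of the selected error map and the law that would apply to a prespecified contrast.

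## 3. Some statistical properties of selected maps

### 3.1. The conditional distribution

**Theorem 3.1.** *Let Assumption 2.1 hold. There is a constant $C$, depending only on $K$, such that if $n\ge\log M$ and $M\ge Cn\log^2M$, then with probability at least $1-M^{-5}$,*
$$\sup_{|g|=1}d(g)\le C\Big(\sqrt{\frac{n\log M}{M}}+\sqrt{nb}\Big).$$

The supremum is inside the probability. The bound therefore applies to every $\mathcal F$-measurable way of choosing a time course. If the choice is restricted to a fixed list, such as the epidemic contrasts, the dependence on the mean improves.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, let $\mathcal G$ be a deterministic set of at most $M^2$ contrasts. With probability at least $1-M^{-5}$,*
$$\max_{g\in\mathcal G}d(g)\le C\sqrt{\Big(\frac nM+b\Big)\log M}.$$

### 3.2. Simultaneous inference

Fix $\alpha\in(0,1)$. For deterministic $g$, let $\sigma_v^2(g)=\operatorname{var}(g^Ty_v)$, and let $q_\alpha(g)$ be the $(1-\alpha)$-quantile of $\max_v|g^Ty_v|/\sigma_v(g)$. The band that ignores selection covers its target on the event
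$$\mathcal C=\big\{|(X^T\hat g-\Theta^T\hat g)_v|\le q_\alpha(\hat g)\,\sigma_v(\hat g)\ \text{ for all }v\big\}.$$

**Corollary 3.1.** *Let Assumption 2.1 hold with $K$ fixed. Let $M\to\infty$, $n\ge\log M$ and*
$$n\log^2M/M\to0 .\tag{3.1}$$
*Let $\hat g$ be an $\mathcal F$-measurable contrast, and assume one of the following:*

(i) *$nb\log M\to0$;*

(ii) *$\hat g$ is an epidemic contrast and $b\log^2M\to0$.*

*Then $P(\mathcal C\mid\mathcal S)\to1-\alpha$ for any events $\mathcal S\in\mathcal F$ with $P(\mathcal S)\ge M^{-4}$.*

For example, $\mathcal S$ may be the event that the omnibus test rejects and the subject survives a false discovery rate correction. The test need not have power tending to one, and the change-points need not be estimated consistently.

### 3.3. Sharpness of the conditions

**Theorem 3.3.** *Let $n,M\to\infty$, and let the entries of $Y$ be independent.*

(a) *Suppose all variances are one, $\Theta=0$ and $\hat g$ is a leading eigenvector of $G_c$. If $n/M\to0$ and $n\log^2M/M\to c^2$ with $c\in[0,\infty]$, then*
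$$P(\mathcal C)\to(1-\alpha)^{\exp(2c)} .$$

(b) *Suppose all variances are one. Let $\Theta$ be an epidemic change of equal size on $k$ voxels, with $|\Theta|=M$, so that $b\sim1/k$. If $nb/\log M\to\infty$, there is an $\mathcal F$-measurable contrast with $P(\mathcal C)\to0$.*

(c) *Suppose $\Theta=0$, the first voxel has variance four and the others have variance one. Let $\hat g$ be the epidemic contrast with the largest absolute inner product with the first principal component scores. If $M\le n^{1-\eta}$ for some fixed $\eta>0$, then $P(\mathcal C)\to0$.*

By (a), condition (3.1) is exactly what is needed for validity after every analysis of the Gram matrix. By (b), condition (i) is sharp up to a factor $\log^2M$. By (c), restricting to epidemic contrasts does not lower the power of $n$ in (3.1). We do not claim that the logarithms are necessary in that restricted case.

## 4. Practical aspects

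### 4.1. Unknown covariance

To decide which voxels changed, the spatial covariance need not be estimated. Let $\hat r_v(h)$ be the sample autocovariances of voxel $v$, and put
$$\hat\sigma_v^2(g)=\Big(\sum_{|s-t|\le n^{1/4}}g_sg_t\,\hat r_v(s-t)\Big)_+ .$$
Let $z$ be the upper $\alpha/(2M)$-quantile of the standard normal law. Declare voxel $v$ active if $|(X^T\hat g)_v|>z\,\hat\sigma_v(\hat g)$.

**Corollary 4.1.** *In addition to the assumptions of Corollary 3.1, let $Y$ be stationary in time. Suppose its voxelwise autocovariances satisfy $\sum_h|h||r_v(h)|\le K$ for all $v$, and $\log^6M/n\to0$. Then*
$$\limsup P(\text{some voxel with }\theta_v=0\text{ is declared active}\mid\mathcal S)\le\alpha .$$

### 4.2. Assessing the conditions

**Remark 4.1.** Let $h_v$ be the diagonal entries of the projection onto the row space of $X_c$. Under the assumptions of Theorem 3.1, with probability at least $1-M^{-5}$,
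$$C^{-1}\max_vh_v\le n/M+b\le C\max_vh_v .\tag{4.1}$$
For epidemic maps, (3.1) and (ii) together therefore amount to $\max_vh_v\log^2M\to0$. Apart from the logarithms, this is the leverage condition of Huber (1973), with voxels in the role of observations. It does not check Assumption 2.1.

**Remark 4.2.** Strong common factors violate Assumption 2.1. Any additional random component independent of $Y$ can be included in $\Theta$ by conditioning on it. The bands then cover the map of the mean plus that component, and $b$ must be computed for the sum.

**Remark 4.3.** The threshold is relevant at realistic sizes. The scans of Aston and Kirch (2012a) have $n=225$ and $M=135{,}168$, which gives $c\approx0.48$. The limit in Theorem 3.3(a) is then about $0.87$ for a nominal coverage of $0.95$. Several hundred voxels per time point need not be enough when the time course is unrestricted.

## 5. Conclusions

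For Gaussian image sequences satisfying Assumption 2.1, with $n\ge\log M$, the results have three consequences.

- If $M\gg n\log^2M$ and $nb\log M\to0$, one may test, segment and choose a time course freely from the Gram matrix, and then use the ordinary simultaneous band.
- For maps at estimated epidemic change-points, it suffices that the largest voxel leverage is of smaller order than $\log^{-2}M$.
- When $M$ is of order $n\log^2M$, even white noise produces too many significant voxels in a principal component map.

The constants are not explicit. Non-Gaussian noise and selection by separable principal components remain open.

## Appendix: Proofs

Constants $C,C_0,C_1$ depend only on $K$, and $C$ may change between lines. Sections A.1 to A.4 work under the assumptions of Theorem 3.1.

### A.1. Notation and norm bounds

Since $G_c$ does not involve $\mu$, set $\mu=0$. Then $G_c$ is a function of $G=XX^T$, which is almost surely invertible. Define $d_G(g)$ as in (2.3), conditioning on $G$. The conditional law given $\mathcal F$ is a mixture of those given $G$. Hence, for any set of vectors $g$ and any random variable $\Psi\ge0$,
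$$d_G(g)\le E[\Psi\mid G]\ \text{ for all these }g\quad\Longrightarrow\quad d(g)\le E[\Psi\mid\mathcal F]\ \text{ for all these }g.\tag{A.1}$$

Let $e_t$ and $u_v$ be the coordinate vectors of $\mathbb R^n$ and $\mathbb R^M$. Put
$$\Xi=\Sigma^{-1}Y,\qquad H=X^TG^{-1}X,\qquad\Gamma=\big(\Xi X^T-(M-n)I\big)G^{-1},$$
$$A=Y/\sqrt M,\qquad B=\sqrt M\,G^{-1}X,\qquad D=BB^T=MG^{-1},$$
$$\gamma=\sqrt{n/M},\qquad\Omega=\Theta\Theta^T+MI,\qquad\beta=\max_v|G^{-1/2}\theta_v|,$$
$$\Lambda=\max\big\{1,\ \|A\|^2,\ \|D\|,\ n^{-1}\max_v|y_v|^2,\ n^{-1}\|\Gamma G^{1/2}\|^2\big\}.$$
From $\Theta\Theta^T\preceq2G+2YY^T$ and $MI\preceq\|D\|G$ we get
$$\Omega\preceq\big(2+(2\|A\|^2+1)\|D\|\big)G .\tag{A.2}$$
It follows that, for every unit vector $g$ and every $v$,
$$\beta\le3\Lambda\sqrt b,\quad\|\Gamma\|\le\Lambda\gamma,\quad|Hu_v|\le\beta+\Lambda\gamma,\quad|\Sigma(gu_v^T)H|\le K(\beta+\Lambda\gamma).\tag{A.3}$$
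The third bound uses $|Hu_v|=|G^{-1/2}(\theta_v+y_v)|$. The fourth follows from it because each $S_ju_v$ has $\ell^1$-norm at most one.

**Lemma A.1.** *We have $E\Lambda^{20n}\le C_1^{20n}$. Consequently, with $C_0=eC_1^2$,*
$$E[\Lambda^{10n};\Lambda>C_0]\le e^{-10n}\le M^{-10}.\tag{A.4}$$

*Proof.* Consider the five variables
$$\|A\|,\quad\frac{\max_v|y_v|}{\sqrt n},\quad\frac{\|\Xi\Theta^T\Omega^{-1/2}\|}{\sqrt n},\quad\frac{\|\Xi Y^T-MI\|}{\sqrt{nM}},\quad\|D\|^{1/2}.$$
We have
$$\|\Gamma G^{1/2}\|\le\big(\|\Xi Y^T-MI\|+n\big)\|G^{-1/2}\|+\|\Xi\Theta^T\Omega^{-1/2}\|\,\|\Omega^{1/2}G^{-1/2}\|.$$
By (A.2), $\Lambda$ is therefore at most a constant times the sixth power of one plus their maximum. It suffices to bound each of them in $L^{120n}$.

For the first four we use $1/4$-nets of unit spheres, which have at most $9^m$ points in dimension $m$ [Vershynin (2018), Chapter 4].

The numerators of the first three are suprema of centered Gaussian variables of variance at most $K$. Their nets have at most $9^{n+M}$, $9^nM$ and $9^{2n}$ points. Moments of order $120M$, $120n$ and $120n$, respectively, give the claim, since $M\le e^n$.

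For the fourth, note that $E\,\Xi Y^T=MI$. For unit vectors $f,f'$, the variable $f^T\Xi Y^Tf'$ is a quadratic form in standard Gaussian variables. Its matrix has spectral norm at most $K$ and Frobenius norm at most $K\sqrt M$. By the Hanson–Wright inequality its centered $L^q$-norm is at most $C(\sqrt{qM}+q)$. Take $q=120n$ and a net of $9^{2n}$ points.

For the fifth, write $Y=Y^0+K^{-1/2}Z$ in distribution, with $Z$ standard Gaussian and independent of $Y^0$. Given $Y^0$, project the rows of $X$ onto an $(M-n)$-dimensional space orthogonal to the rows of $\Theta+Y^0$. This gives $G\succeq K^{-1}Z_1Z_1^T$, with $Z_1$ standard Gaussian of size $n\times(M-n)$. By Chen and Dongarra (2005), in the form of Halko, Martinsson and Tropp (2011, Proposition A.3),
$$P\Big(\|(Z_1Z_1^T)^{-1}\|^{1/2}>\frac{te\sqrt{M-n}}{M-2n+1}\Big)\le t^{-(M-2n+1)},\qquad t\ge1 .$$
This suffices because we may assume $M\ge250n$.

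Finally, (A.4) follows from $\Lambda^{10n}1\{\Lambda>C_0\}\le\Lambda^{20n}/C_0^{10n}$. ∎

### A.2. Integration by parts given the Gram matrix

Let $\partial_{t,w}$ denote the derivative with respect to $X$ in the direction $e_tw^T(I-H)$. For a $C^1$ map $U:\mathbb R^{n\times M}\to\mathbb R^{n\times M}$, define
$$\delta(U)=\langle U,\Xi-\Gamma X\rangle-\sum_{t,v}\partial_{t,u_v}U_{tv}.\tag{A.5}$$

**Lemma A.2.** *For almost every value of $G$, simultaneously for all $C^1$ functions $f$ and $U$,*
$$E[f\,\delta(U)\mid G]=E[\langle\nabla f,U(I-H)\rangle\mid G].$$

*Proof.* First let $U$ be constant and put $V=U(I-H)$. Since $VX^T=0$, the derivative of $G$ along $V$ is zero. The derivative of $H$ in a direction $Z$ is
$$dH[Z]=(I-H)Z^TG^{-1}X+X^TG^{-1}Z(I-H).\tag{A.6}$$
The two parts of the linear map $Z\mapsto U\,dH[Z]$ have traces $\langle U(I-H),G^{-1}X\rangle=0$ and $(M-n)\langle U,G^{-1}X\rangle$. Hence
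$$\langle V,\Xi\rangle-\operatorname{div}V=\langle U,\Xi-\Xi H+(M-n)G^{-1}X\rangle=\delta(U).$$

The logarithmic gradient of the density of $X$ is $-\Xi$. Let $\chi$ be smooth with compact support in the positive definite cone. Then $\chi(G)fV$ is $C^1$ with compact support, and $\chi(G)$ has zero derivative along $V$. Integration by parts gives
$$E\big[\chi(G)\{f\delta(U)-\langle\nabla f,V\rangle\}\big]=0 .$$

This proves the conditional identity, outside a single null set, for all monomials $f$ and all $U=e_tu_v^T$. Each set $\{X:XX^T=G\}$ is compact, so polynomial approximation extends it to all $C^1$ functions $f$. For general $U$, apply this case to $fU_{tv}$ and sum over $t,v$. ∎

In particular, once the value of $G$ is fixed, $f$ and $U$ may depend on it in any way.

**Lemma A.3.** *Fix such a value of $G$ and a unit vector $g$. Suppose that $g^Ty_v=\delta(U_v)+\varepsilon_v$ on $\{XX^T=G\}$ for $C^1$ maps $U_1,\dots,U_M$. Put $R_v=U_v(I-H)-\Sigma(gu_v^T)$. Then*
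$$d_G(g)\le E\Big[\max_v|\varepsilon_v|+\sqrt{2K\log(2M)}\,\max_v|R_v|\ \Big|\ G\Big].$$

*Proof.* By mollification we may take $F$ smooth, with bounded second derivatives and $\sum_v|\partial_vF|\le1$. Let $Y'$ be an independent copy of $Y$, with expectation $E'$. Put $y^s=e^{-s}y+(1-e^{-2s})^{1/2}Y'$ and
$$f_v(y)=\int_0^\infty e^{-s}E'\,\partial_vF\big((y^s)^Tg\big)\,ds .$$
Then $\sum_v|f_v|\le1$. Integrating the Ornstein–Uhlenbeck equation over $s$ gives
$$F(Y^Tg)-EF(Y^Tg)=\sum_v\big\{g^Ty_v\,f_v(Y)-\langle\nabla f_v(Y),\Sigma(gu_v^T)\rangle\big\}.$$
By Lemma A.2, the right side has the same conditional expectation as $\sum_v\{\varepsilon_vf_v+\langle\nabla f_v,R_v\rangle\}$.

Gaussian integration by parts in $Y'$ yields
$$\langle\nabla f_v,R_v\rangle=\int_0^\infty\frac{e^{-2s}}{\sqrt{1-e^{-2s}}}\,E'\big[\partial_vF\cdot\langle R_v,\Sigma^{-1}Y'\rangle\big]\,ds .$$
The weight integrates to one. The sum over $v$ is thus bounded in absolute value by $E'\max_v|\langle R_v,\Sigma^{-1}Y'\rangle|$. These are centered Gaussian variables with variances at most $K|R_v|^2$, and the Gaussian maximal inequality completes the proof. ∎

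### A.3. Proof of Theorem 3.1

Fix $G$ and $g$. With $G$ treated as a constant, $A$, $B$ and $\Gamma$ are polynomials in $X$. All identities and bounds below are evaluated on $\{XX^T=G\}$.

Call the following $n\times n$ matrices *letters*:

1. $D$, and any constant matrix of norm at most one;
2. $PSQ^T$, where $P,Q\in\{A,B\}$ and $S$ is constant with $\|S\|_{\rm s}\le1$;
3. $\Gamma/\gamma$ and $\Gamma^T/\gamma$.

The transpose of a letter is a letter, and every letter has norm at most $\Lambda$. A *term* is a function
$$\lambda=\tau\,g^TWYw .$$
Here $W$ is a product of letters, $\tau$ is a product of factors $n^{-1}\operatorname{tr}(\text{product of letters})$, and $w$ is a constant vector with $\ell^1$-norm at most one. Empty products are allowed. The *degree* of $\lambda$ is the total number of letters in $\tau$ and $W$. A term of degree at most $m$ satisfies
$$|\lambda|\le\Lambda^{m+1/2}\sqrt n .\tag{A.7}$$

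The next lemma says that integration by parts turns a term into further terms whose coefficients are smaller by a factor of order $\gamma$.

**Lemma A.4.** *Every term of degree at most $m$ can be written as*
$$\lambda=\delta(U)+\sum_ic_i\lambda_i+\varepsilon ,$$
*where $U$ is polynomial, the $\lambda_i$ are finitely many terms of degree at most $m+3$, the $c_i$ are constants, and*
$$|U|\le K\Lambda^m,\qquad\sum_i|c_i|\le4K^2(m+1)\gamma,\qquad|\varepsilon|\le4K^2(m+1)\Lambda^{m+3}\sqrt n\,\beta .$$

*Proof.* Put $\varphi=\tau W^Tg$ and
$$U=\Sigma(\varphi w^T)=\sum_ja_j\psi_jw_j^T,\qquad\psi_j=T_j\varphi,\quad w_j=S_jw .$$
Then $|U|\le K\Lambda^m$, each $w_j$ has $\ell^1$-norm at most one, and $\langle U,\Xi\rangle=\varphi^TYw=\lambda$. By (A.5),
$$\lambda=\delta(U)+\sum_ja_j\Big\{\psi_j^T\Gamma Yw_j+\psi_j^T\Gamma\Theta w_j+\sum_t\partial_{t,w_j}(\psi_j)_t\Big\}.\tag{A.8}$$
The first expression in braces is $\gamma$ times a term of degree at most $m+2$. The second is bounded by $\Lambda^m\|\Gamma G^{1/2}\|\beta\le\Lambda^{m+1/2}\sqrt n\beta$, and is placed in $\varepsilon$.

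For the third, drop the index $j$. Write $\psi=\tau W'g$ and $\tilde w=(I-H)w$. By the product rule, we must differentiate each of at most $m$ nonconstant letters.

*Letters of type 3.* The expansion of $\Sigma^{-1}$ gives
$$\Gamma=\sum_ia_i'\,T_i'\,\big(A\,{S_i'}^{T}B^T\big)-(1-n/M)D .$$
Differentiating such a letter thus reduces to differentiating a letter of type 2. The cost is one extra letter and a total coefficient of at most $K/\gamma$.

*Letters of type 2.* Let $L=PSQ^T$, and put $D_A=I$ and $D_B=D$. Then
$$\partial_{t,w}L=M^{-1/2}\big\{D_Pe_t(QS^T\tilde w)^T+(PS\tilde w)e_t^TD_Q\big\}.$$
If $L$ occurs in $W'=W_1LW_2$, its contribution is $\tau$ times
$$\sum_te_t^TW_1(\partial_{t,w}L)W_2g=\frac{\operatorname{tr}(W_1D_P)\;g^TW_2^TQS^T\tilde w+g^TW_2^TD_QW_1PS\tilde w}{\sqrt M}.$$
If $L$ occurs in a factor $n^{-1}\operatorname{tr}(W_3L)$ of $\tau$, its contribution is the product of the other factors and
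$$\frac{g^T{W'}^TD_PW_3^TQS^T\tilde w+g^T{W'}^TD_QW_3PS\tilde w}{n\sqrt M}.$$
In either case, after renaming $P$ and $S$, we obtain two expressions of the form
$$\frac cM\,\tau''g^TW''\,\big(\sqrt M\,PS\tilde w\big),\qquad|c|\le n ,\tag{A.9}$$
where $\tau''$ and $W''$ together contain at most $m+2$ letters.

*Return to terms.* Since $H=B^TX/\sqrt M$,
$$\sqrt M\,PS\tilde w=D_PY(Sw)-(PSB^T)Yw+\rho,$$
where
$$\rho=1_{\{P=B\}}D\Theta Sw-PSB^T\Theta w .$$
Now $|B^T\theta_v|=\sqrt M|G^{-1/2}\theta_v|\le\sqrt M\beta$ and $D=BB^T$. Hence $|\rho|\le2\sqrt{\Lambda M}\beta$. So (A.9) is a sum of two terms of degree at most $m+3$, each with coefficient at most $\gamma^2$, and a remainder bounded by $2\gamma\Lambda^{m+5/2}\sqrt n\beta$.

Allowing for the factor $K/\gamma$, each differentiated letter contributes coefficients totalling at most $4K\gamma$ and a remainder of at most $4K\Lambda^{m+3}\sqrt n\beta$. Summing over the letters, and then over $j$ in (A.8), proves the lemma. ∎

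Start with the term $g^Ty_v$, of degree zero. Apply Lemma A.4 to it, then to all the resulting terms, and so on for $k=\lceil\log M\rceil\le n$ rounds. After $j$ rounds the remaining terms have degree at most $3j$. Their absolute coefficients sum to at most
$$\pi_j=(12K^2\gamma)^j\,j! .$$
Bounding the terms left after round $k$ by (A.7), we obtain $g^Ty_v=\delta(U_v)+\varepsilon_v$ with
$$|U_v-\Sigma(gu_v^T)|\le K\sum_{j=1}^{k-1}\pi_j\Lambda^{3j},$$
$$|\varepsilon_v|\le4K^2\sqrt n\,\beta\sum_{j=0}^{k-1}(3j+1)\pi_j\Lambda^{3j+3}+\pi_k\Lambda^{3k+1/2}\sqrt n .$$
By (A.3), $|R_v|\le|U_v-\Sigma(gu_v^T)|+K(\beta+\Lambda\gamma)$.

None of these bounds depends on $g$ or $v$. Inserting them in Lemma A.3 gives a single random variable $\Psi$ with $d_G(g)\le E[\Psi\mid G]$ for all unit vectors $g$.

Choose the constant in $M\ge Cn\log^2M$ so large that $12K^2\gamma kC_0^3\le e^{-1}$. On $\{\Lambda\le C_0\}$ we then have $\pi_j\Lambda^{3j}\le C\gamma e^{-j}$ for $1\le j\le k$. Since $e^{-k}\sqrt n\le1$ and $\log M\le n$, on this event
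$$\Psi\le C\big(\gamma\sqrt{\log M}+\sqrt{nb}\big).$$
Everywhere, $\pi_j\le1$ and $b\le1$ give $\Psi\le Cn^3\Lambda^{3k+1}$. Thus $E[\Psi;\Lambda>C_0]\le CM^{-7}$ by (A.4). By Markov's inequality, $E[\Psi1\{\Lambda>C_0\}\mid\mathcal F]\le CM^{-2}$ with probability at least $1-M^{-5}$. Now apply (A.1). ∎

### A.4. Proofs of Theorem 3.2 and (4.1)

For fixed $g$ and $v$, take the constant map $U=\Sigma(gu_v^T)$. Then $g^Ty_v=\delta(U)+\varepsilon$, where
$$\varepsilon=\langle U,\Gamma X\rangle=\langle UH,\Xi\rangle-(M-n)\langle U,J\rangle,\qquad J=G^{-1}X .$$
This variable is integrable, since $|\varepsilon|\le Kn\sqrt\Lambda$. It has mean zero by Lemma A.2 with $f=1$.

We now differentiate in an arbitrary direction $Z$, letting $G$ vary. Using (A.6) and $dJ[Z]=G^{-1}Z(I-H)-JZ^TJ$, we get
$$d\varepsilon[Z]=\langle UH,\Sigma^{-1}Z\rangle+\langle UJ^TZ(I-H),\Xi\rangle+(M-n)\langle UJ^T,JZ^T\rangle+\langle U(I-H),\Gamma Z\rangle .$$
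Here $|UJ^T|\le|UH|\,\|J\|$, $\|J\|^2\le\Lambda/M$ and $\|\Xi\|\le K\|Y\|\le K\sqrt{\Lambda M}$. By (A.3),
$$|\nabla\varepsilon|\le3K\Lambda|UH|+K\Lambda\gamma\le C\Lambda^2(\gamma+\sqrt b).$$

The Gaussian inequality $\|f-Ef\|_{L^p}\le C\sqrt p\,\|\nabla f\|_{L^p}$ for $p\ge2$ [Pisier (1986)] applies to $\varepsilon$. Indeed, $\varepsilon$ is smooth outside an algebraic set of codimension $M-n+1\ge2$, and so is smooth on almost every line. Take $p=10\lceil\log M\rceil\le10n$. Lemma A.1 gives
$$\|\varepsilon\|_{L^p}\le C(\gamma+\sqrt b)\sqrt{\log M}.$$

There are at most $M^3$ pairs $(g,v)$, and $M^{3/p}\le e$. So the maximum of $|\varepsilon|$ over all pairs obeys the same bound. Also $|R_v|=|UH|\le C\Lambda(\gamma+\sqrt b)$. Lemma A.3 and (A.1) therefore give $\max_{g\in\mathcal G}d(g)\le E[\Psi\mid\mathcal F]$ with $\|\Psi\|_{L^p}\le C(\gamma+\sqrt b)\sqrt{\log M}$. This conditional expectation exceeds $e\|\Psi\|_{L^p}$ with probability at most $e^{-p}\le M^{-5}$. This proves Theorem 3.2.

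For (4.1), work on $\{\Lambda\le C_0\}$. The row space of $X_c$ lies in that of $X$, so $h_v\le|Hu_v|^2\le C(b+n/M)$ by (A.3). Conversely, the $v$th column $x$ of $X_c$ satisfies $xx^T\preceq h_vG_c\preceq2\Lambda h_v\Omega$. Hence
$$\theta_v^T\Omega^{-1}\theta_v\le4\Lambda h_v+2\Lambda n/M .$$
Finally $\sum_vh_v=n-1$, so $n/M\le2\max_vh_v$. ∎

### A.5. Proofs of the corollariesWe use Nazarov's inequality [Chernozhukov, Chetverikov and Kato (2017)]. For a centered Gaussian vector in $\mathbb R^m$ with standard deviations at least $\sigma$, raising all arguments of its distribution function by $\eta$ increases it by at most $\eta\sigma^{-1}(\sqrt{2\log m}+2)$.

Apply this to $(Y^Tg,-Y^Tg)$. Approximate the indicator of a box from above and below by $\eta^{-1}$-Lipschitz functions, and optimize over $\eta$. For every box $\mathcal R$ this gives
$$\big|P(Y^Tg\in\mathcal R\mid\mathcal F)-P(Y^Tg\in\mathcal R)\big|\le C\big(d(g)\sqrt{\log M}\big)^{1/2}.\tag{A.10}$$
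At $g=\hat g$, the right side is bounded by a deterministic null sequence outside an event of probability at most $M^{-5}$. This follows from Theorem 3.1 under (i) and Theorem 3.2 under (ii). Given $\mathcal S$, the exceptional event has probability at most $M^{-1}$. This proves Corollary 3.1.

For Corollary 4.1, let $\theta_v=0$. Then $n\hat r_v(h)$ is a quadratic form in $y_v$ whose matrix has norm at most one. The bias of $\hat r_v(h)$ is at most $C(1+|h|)/n$. By the Hanson–Wright inequality, with probability at least $1-M^{-5}$,
$$|\hat r_v(h)-r_v(h)|\le C\sqrt{\log M/n}$$
for all such $v$ and all $|h|\le n^{1/4}$. The omitted lags contribute at most $Kn^{-1/4}$. Hence, uniformly in unit vectors $g$,
$$|\hat\sigma_v^2(g)-\sigma_v^2(g)|\le Cn^{-1/4}\sqrt{\log M}=o(1/\log M).$$
On this event, a false declaration implies $|\hat g^Ty_v|>(1-o(1/\log M))\,z\,\sigma_v(\hat g)$ for some $v$. For a fixed contrast this has probability at most $\alpha+o(1)$, by the union bound and $z^2\sim2\log M$. Now apply (A.10). ∎

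### A.6. Proof of Theorem 3.3

(a) Let $\lambda_1$ be the largest eigenvalue of $G_c$. By rotation invariance across voxels, the map given $\mathcal F$ is distributed as $\sqrt{\lambda_1}\,\xi/|\xi|$, with $\xi$ standard Gaussian in $\mathbb R^M$.

We have $\sqrt{\lambda_1}=\sqrt M+(1+o_P(1))\sqrt n$. The upper bound is the standard estimate $\sqrt M+\sqrt n+O_P(1)$ [Vershynin (2018), Section 7.3]. The lower bound follows because the empirical law of the nonzero eigenvalues of $G_c$, centered at $M$ and divided by $\sqrt{nM}$, tends to the semicircle law on $[-2,2]$ [Bai and Yin (1988)].

Since $|\xi|=\sqrt M+O_P(1)$, the map is distributed as $\{1+(1+o_P(1))\gamma\}\xi$. Here $q=q_\alpha$ does not depend on $g$, and $q^2\sim2\log M$. For fixed $x>0$, Mills' ratio gives
$$\frac{P(|\xi_1|>q/(1+x\gamma))}{P(|\xi_1|>q)}\to e^{2cx}.$$
Thus $P(\max_v|\xi_v|\le q/(1+x\gamma))\to(1-\alpha)^{\exp(2cx)}$. Let $x\to1$ from both sides.

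(b) Write $\Theta=Msw^T$, where $s$ is an epidemic contrast and $w$ equals $k^{-1/2}$ on $k$ voxels and zero elsewhere. Let $\Pi$ project onto $\{\mathbf 1,s\}^\perp$. Then
$$\Pi G_cs=M\,\Pi Yw+\Pi YY^Ts .$$
The first vector has length $(1+o_P(1))M\sqrt n$. The second has length $O_P(\sqrt{nM})$, because $\Pi Y$ and $Y^Ts$ are independent.

For $\hat g=\Pi G_cs/|\Pi G_cs|$ we therefore get $\hat g^TYw=(1+o_P(1))\sqrt n$. This implies $\max_v|\hat g^Ty_v|\ge(1+o_P(1))\sqrt{n/k}$. With probability tending to one, this exceeds $\sqrt{2\log(2M/\alpha)}\ge q_\alpha$.

(c) Since $M/n\to0$, the sample covariance is consistent in spectral norm. Its leading eigenvector $\hat u$, suitably signed, satisfies $|\hat u-u_1|=o_P(1)$. The scores are $X_cu_1+\zeta$, where $\zeta=X_c(\hat u-u_1)$ has length $o_P(\sqrt n)$.

By rotation invariance in time, the direction of $\zeta$ is uniform in $\mathbf 1^\perp$. Hence $\max_g|g^T\zeta|=o_P(\sqrt{\log n})$ over the at most $n^2$ epidemic contrasts. Intervals of length one already give $\max_g|g^Ty_1|/2\ge(1-o_P(1))\sqrt{2\log n}$. The same lower bound therefore holds for $|\hat g^Ty_1|/\sigma_1(\hat g)$. On the other hand, $q_\alpha^2\le2(1-\eta)\log n+O(1)$, so $P(\mathcal C)\to0$. ∎
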